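# A Direct Proof that Decentralized Monitoring of Anytime Algorithms Is NP-Complete for Fixed Teams of Two or More Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of agents running anytime algorithms must decide when to stop, although each agent can inspect only its own progress. Carlin and Zilberstein showed that this local monitoring problem is NP-complete when the number of agents is fixed. Their proof relies on the complexity of decentralized detection and of transition-independent Dec-MDPs. We give a short proof that needs neither and cites only the NP-completeness of Independent Set. It applies to the decision problem with explicit rational input, for every fixed number of agents $n\ge2$ and every fixed rational monitoring cost $k\ge0$. The same argument proves their companion theorem, in which local monitoring is free and global monitoring has a fixed positive cost.

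**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** anytime algorithms, metareasoning, NP-completeness

## 1. INTRODUCTION

An anytime algorithm can be interrupted at any moment, and its answer tends to improve the longer it runs. Its user must weigh that improvement against the cost of waiting and the cost of checking on progress. For one agent, dynamic programming finds the best tradeoff [6].

Carlin and Zilberstein [2] posed the question for a team in which any member can halt everyone's computation. Their main result, Theorem 1, is that the problem is NP-complete when the team size is fixed and only local monitoring is available. Each half of their proof passes through another model. Hardness comes from a theorem of Tsitsiklis and Athans on decentralized detection [9]. Membership in NP comes from a translation into a transition-independent decentralized Markov decision process (Dec-MDP), followed by a theorem of Goldman and Zilberstein [5].

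In this paper we prove both halves directly. For hardness, two agents each draw a random vertex of a graph. If both continue, they win when the vertices are equal and lose when they are adjacent, so they do best by continuing on a maximum independent set. For membership, we average out an agent's teammates and find that the agent needs to remember only its latest observation.

## 2. DECENTRALIZED MONITORING

We use the model of [2].

**Definition 1.** A *decentralized monitoring problem* (DMP) consists of the following.

- Agents $1,\dots,n$ and time steps $0,\dots,T-1$.
- For each agent $i$, a Markov chain $q_i^0,q_i^1,\dots$ on a finite set $Q_i$ of quality levels. The chains are independent, and their initial states are known to all. We write $\vec q^{\,t}=(q_1^t,\dots,q_n^t)$ and $Q=Q_1\times\dots\times Q_n$.
- A utility $U(\vec q,t)$ for each $\vec q\in Q$ and each step $t$.
- Monitoring costs $C_L,C_G\ge0$.

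At step $t$, each agent may first *monitor locally*, which shows it $q_i^t$ and costs the team $C_L$. Next, any agent may *call* for global monitoring, which shows $\vec q^{\,t}$ to everyone for a single charge of $C_G$. The value $C_G=\infty$ forbids calls. Finally, each agent chooses to *stop* or *continue*, and all must stop at step $T-1$. The run ends at the first step $t$ at which some agent stops. Its payoff is $U(\vec q^{\,t},t)$ minus all charges incurred.

An agent's policy may depend on everything the agent has observed. The *value* of a joint policy is its expected payoff. A randomized joint policy is a mixture of finitely many deterministic ones, so we consider only deterministic policies.

As usual, NP-completeness refers to the decision problem: given a DMP and a threshold $B$, is there a joint policy of value at least $B$? Numbers are rational, and the transition probabilities and utilities are given as tables. In particular, $T$ and $|Q|$ are at most the input length.

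The only outside result we use is that the following problem is NP-complete [7].

*Independent Set:* Given a graph and an integer $\ell$, are there $\ell$ pairwise nonadjacent vertices?

## 3. LOCAL MONITORING

In this section $C_G=\infty$. An agent then learns nothing about its teammates except that they have not yet stopped, so its actions depend only on the time and its own observations. We can therefore execute its policy on its own chain, ignoring the others, until it stops at some step $\tau_i$. Call the resulting sequence of qualities and actions its *solo run*. The solo runs are independent, and the real run is obtained by cutting them all off after step $\min_i\tau_i$.

### 3.1 Hardness of Local Monitoring

**LEMMA 1.** *For every fixed $n\ge2$ and fixed rational $k\ge0$, the decision problem for $n$-agent DMPs with $C_L=k$ and $C_G=\infty$ is NP-hard, even when $T=3$.*

PROOF. Take a graph $(V,E)$ with $m\ge1$ vertices whose largest independent set has size $\alpha$. Following Tan [8], define

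$$
w(u,v)=\begin{cases}1&\text{if }u=v,\\-1&\text{if }uv\in E,\\0&\text{otherwise.}\end{cases}
$$

For $X,Y\subseteq V$, let $e$ be the number of edges inside $X\cap Y$. Then

$$
\sum_{u\in X,\;v\in Y}w(u,v)\;\le\;|X\cap Y|-e\;\le\;\alpha, \tag{1}
$$

where the second inequality holds because deleting one endpoint of each of those edges from $X\cap Y$ leaves an independent set.

Build a DMP with steps $0,1,2$. Agents 1 and 2 start at a dummy quality, move at step 1 to independent uniformly random vertices $u$ and $v$, and stay there. Every other agent has a single quality level. The utility at step 2 is $c\,m^2w(u,v)$, where $c=2k+1$. All other utilities are 0.

Suppose agents 1 and 2 monitor at step 1, and each continues exactly when its vertex lies in a fixed maximum independent set. The other agents wait until step 2. This policy has value $c\alpha-2k$.

Conversely, take any joint policy. The solo runs of the other agents are deterministic, and if one of them ends before step 2, the utility is 0. Otherwise, let $X$ and $Y$ be the sets of vertices for which the solo runs of agents 1 and 2 reach step 2. The expected utility is $c\sum_{u\in X,v\in Y}w(u,v)$. By (1), the value is at most $c\alpha$ in either case.

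The optimal value thus lies between $c\alpha-2k$ and $c\alpha$. Since $c>2k$, it is at least $B=c\ell-2k$ if and only if $\alpha\ge\ell$. The construction takes polynomial time. $\square$

### 3.2 Complexity of Local Monitoring

**THEOREM 1.** *For every fixed $n\ge2$ and fixed rational $k\ge0$, the decision problem for $n$-agent DMPs with $C_L=k$ and $C_G=\infty$ is NP-complete. The same holds if $k$ is part of the input.*

PROOF. By Lemma 1, it remains to give a certificate. Say that agent $i$ is at *checkpoint* $(s,q)$ when it has just learned that $q_i^s=q$. It begins at checkpoint $(0,q_i^0)$, so it has no need to monitor at step 0. A *schedule* assigns to each of the $T|Q_i|$ checkpoints $(s,q)$ one instruction:

- continue without monitoring, and stop at step $t$, where $s\le t<T$; or
- continue without monitoring, and monitor at step $t$, where $s<t<T$.

The certificate is one schedule per agent.

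*(a) Some optimal joint policy consists of schedules.* Take an optimal joint policy, and fix the policies of all agents except $i$. Let $\omega$ denote their solo runs, and let $a_i^t$ denote the actions of agent $i$ at step $t$.

The team's payoff at step $t$ is 0 if $t>\tau_i$. For $t\le\tau_i$, it is a function $f_t(q_i^t,a_i^t,\omega)$, equal to 0 if a teammate stopped earlier. Put $r_t(q,a)=\mathbb E_\omega f_t(q,a,\omega)$. Since $\omega$ is independent of agent $i$'s chain, the value under any policy of agent $i$ is

$$
\mathbb E\sum_{t\le\tau_i}r_t(q_i^t,a_i^t).
$$

This is a one-agent problem. By the Markov property, the problem remaining at checkpoint $(s,q)$ does not depend on earlier observations. The agent sees nothing new until it next monitors, so every policy from $(s,q)$ begins with one of the instructions above. That instruction either stops or leads to a later checkpoint. Choosing a best instruction at each checkpoint, in the order $s=T-1,\dots,0$, therefore gives a schedule that is optimal for agent $i$.

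Replacing agent $i$'s policy by this schedule keeps the joint policy optimal. Do this for $i=1,\dots,n$ in turn.

*(b) Schedules can be evaluated in polynomial time.* Describe a run at the start of step $t$ by $t$, the vector $\vec q^{\,t}$, and each agent's latest checkpoint. There are at most $T^{n+1}|Q|^2$ such states. Each determines the actions and payoff at that step, and the distribution of the next state if the run continues. One forward pass therefore computes the probability of every state, and hence the value, which the verifier compares with $B$.

If $D$ is the product of all denominators in the problem data, every number computed has denominator dividing $D^{nT}$. Exact arithmetic thus takes polynomial time. $\square$

## 4. GLOBAL MONITORING

The main proof is now complete. The companion result, Theorem 2 of [2], follows by treating a call as a second way to end a solo run. A solo run now describes an agent's behavior when no teammate stops or calls, and it ends at the agent's own first stop or call.

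**THEOREM 2.** *For every fixed $n\ge2$ and fixed rational $g>0$, the decision problem for $n$-agent DMPs with $C_L=0$ and $C_G=g$ is NP-complete.*

PROOF. For hardness, use the construction of Lemma 1 with $c=g/m^2$, so that no utility exceeds $g$. If some solo run ends before step 2, the payoff is at most 0: either the team stops early with utility 0, or it pays $g$ for a call. Otherwise the payoff is at most $c\,m^2w(u,v)$. As before, (1) bounds the value by $c\alpha$. The independent-set policy attains this bound because local monitoring is free. We take $B=c\ell$.

For membership, let $W(s,\vec q)$ be the optimal value of the problem that starts at step $s$ with qualities $\vec q$ known to all. This is also the best the team can do after a call reveals $\vec q$ at step $s$. Indeed, conditional on the entire past, the chains restart from $\vec q$, and the agents' policies become policies for that problem.

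Hence $W(s,\vec q)$ is the optimal value of a *phase* that starts at $(s,\vec q)$ and ends at the first stop or call. A call at step $t>s$ pays $W(t,\vec q^{\,t})-g$ and takes precedence over stops at that step. Within a phase, the solo runs are independent, and the payoff at each step depends only on that step's qualities and actions. Argument (a) therefore gives optimal schedules for the phase, with "call at step $t$" as a third kind of instruction.

The certificate lists $n$ schedules for each of the $T|Q|$ phases. These define a joint policy, which is optimal if the schedules for every phase are optimal. The verifier evaluates the phases by (b) in the order $s=T-1,\dots,0$, using the values already computed in place of $W$. Each of these values is an expected payoff over at most $T$ steps, so the same denominator bound applies. $\square$

## 5. RELATED WORK

The model and both NP-completeness theorems are due to Carlin and Zilberstein [2], whose proofs are the only earlier ones we know of. Their hardness reduction for Theorem 1 treats $k=0$. It gives the agents' qualities the joint distribution of a detection instance from [9]. That distribution need not be a product, so a further step is required to meet the model's independence assumption, such as moving the probabilities into the utilities. Lemma 1 uses independent qualities from the start, covers each fixed $k$, and does not need the hardness proof for detection.

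The weights $w$ are those of Tan [8, Lemma 4], applied to the complementary graph. Tan used them to reduce Clique to maximum weighted edge biclique, and inequality (1) is a short form of that argument. Chu and Halpern [3] gave a short reduction from 3SAT to games with common payoffs. Their game has correlated observations and a player with three actions, so it is not a DMP.

Schedules are the cost-sensitive monitoring policies of Hansen and Zilberstein [6], and the latest observation is also part of the local state in [2]. Fixing the teammates to obtain a one-agent problem is a standard technique for transition-independent Dec-MDPs. It appears in the work of Becker et al. [1], Goldman and Zilberstein [5], and Dibangoye, Amato and Doniec [4]. Applying it directly to solo runs removes the need to construct a Dec-MDP, to encode termination without breaking transition independence, and to check that the two models have the same values.

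## 6. CONCLUSIONS AND FUTURE WORK

For a fixed team of at least two agents, the NP-completeness of local monitoring follows from one inequality about graphs, one backward induction, and the evaluation of a Markov chain. The same steps handle a fixed positive global monitoring cost when local monitoring is free.

Our hard instances use utilities that are not monotone in quality or time, as the model permits. A natural next question is which restrictions on the utility, of the kind met in applications, allow optimal schedules to be found in polynomial time.
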